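# FALSE DISCOVERY CONTROL WITH AN UNKNOWN FRACTION OF FALSE NULLS: INTRINSIC COSTS AND LIMITS OF ADAPTATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multiple testing procedure loses discoveries when the fraction $\pi$ of false nulls is unknown. We bound this loss, model by model, for all procedures that are valid in the mixture model with $n$ independent p-values and a nonincreasing alternative density. For the false discovery excessive probability (FDEP), at regular subcritical models of any sparsity, upper and lower bounds match up to constants and the cost already present when $\pi$ is known. We also obtain a necessary and sufficient condition for asymptotically exact calibration, and show that an earlier sparsity condition points in the wrong direction. For the false discovery rate (FDR), at dense models satisfying a curvature condition, the loss is governed by a smaller modulus. Over these dense models, and for levels below $1/2$, the best single FDEP procedure comes within a factor of order $\sqrt{\log\log n}$ of the model-by-model rates. For the FDR, the corresponding factor has exact order $n^{1/3}$.

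**Key words and phrases:** Adaptation, false discovery excessive probability, false discovery rate, lower bound, null proportion, sparsity.

## 1. Introduction

Procedures that control the false discovery proportion (FDP) must assess how many true nulls fall in a rejection region, and this number depends on the fraction $\pi$ of false nulls. Benjamini and Hochberg (1995) in effect set $\pi=0$, which is safe but gives up power.

Chi and Tan (2008), henceforth CT, studied the false discovery excessive probability (FDEP), the probability that the FDP exceeds a level $\alpha$, and its positive version pFDEP. For known $\pi$ they calibrated a procedure whose pFDEP tends to a prescribed $\gamma$. For unknown $\pi$ they substituted 0, and stated that the control remains exact under a condition that, in their example, reads $\pi\sim n^{-1/3+\epsilon}$. They closed by asking how $\pi$ should be estimated and what the uncertainty of the estimate does to the procedures.

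Much is known about the estimation. Genovese and Wasserman (2004) described the identifiable part of $\pi$, Meinshausen and Rice (2006) gave confidence bounds, and Nguyen and Matias (2014) gave lower bounds on the quadratic risk. Particular plug-in procedures are also well understood. Storey, Taylor and Siegmund (2004) proved finite-sample control of the false discovery rate (FDR) when $\pi$ is estimated from a window of large p-values. Neuvial (2013) derived nonparametric rates for shrinking windows, Gao and Roquain (2026) obtained FDR control after minimizing over windows, and Meah, Blanchard and Roquain (2024) inserted estimates into FDP envelopes. Nie and Wu (2023) found the first-order optimal power for a given model. To our knowledge, these works do not determine the rate at which *every* valid procedure must lose discoveries because $\pi$ is unknown.

This article has three main findings. They are expressed through two explicit moduli, $\rho_1$ and $\rho_2$, and the number $k$ of discoveries available when the model is known.

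First, at regular models, FDEP control costs order $k\rho_2$ discoveries, up to an additive $O(\sqrt k)$. The calibration that CT achieve for known $\pi$ is attainable if and only if $\rho_2\sqrt k\to0$. If the alternative density and the power are bounded away from 0, this means $\pi=o(n^{-1/3})$. Under the condition of CT, the pFDEP of their procedure in fact tends to 0 for $\gamma\le1/2$.

Second, at dense models with a curvature property, FDR control costs order $n\rho_1$ true discoveries, up to an additive $O(1)$. In a simple example the costs are $n^{2/3}$ for the FDEP and $n^{1/2}$ for the FDR.

Third, over these dense models and for $\alpha<1/2$, the two criteria differ sharply when one procedure has to serve all models. The unavoidable extra factor is $\sqrt{\log\log n}$ for the FDEP and $n^{1/3}$ for the FDR.

Several tools are borrowed. Model-by-model benchmarks follow Cai, Low and Xia (2013), and the one-sided nature of the problem is as in Donoho (1988). The FDR lower bounds use the inequality of Chapman and Robbins (1951) in the manner of Brown and Low (1996). The iterated logarithm comes from mixing over scales, as in Spokoiny (1996).

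Section 2 fixes the definitions, and Section 3 gives the lower bounds. Sections 4 and 5 construct procedures that attain them. Section 6 treats adaptation, and Section 7 notes the limitations. The proofs are in the Appendix.

## 2. Setup

Let $(\xi_i,H_i)$, $1\le i\le n$, be iid, with $n\ge2$. The $i$th null is false ($H_i=1$) with probability $\pi<1$. The p-value $\xi_i$ is uniform on $(0,1)$ if $H_i=0$, and otherwise has distribution function $G$ with a nonincreasing density $g$. We call $P=(\pi,G)$ a *model*, and write
$$\theta=1-\pi,\qquad f=\theta+\pi g,\qquad F(t)=\theta t+\pi G(t),\qquad \alpha_t=\frac{\theta t}{F(t)},\qquad \beta_t=\frac{\theta}{f(t)}.$$
We set $\alpha_0=0$, corresponding to no rejection. Given the p-values, the nulls are true independently, with probabilities $\beta_{\xi_i}$.

A procedure $\delta$ maps the p-values to rejection indicators $\delta_1,\dots,\delta_n$. It need not use a threshold. Let $R$ be the number of rejections and $V$ the number of false ones. Fix $\alpha,\gamma\in(0,1)$. Then $\mathrm{FDR}=E[V/(R\vee1)]$, $\mathrm{FDEP}=P(V>\alpha R)$ and $\mathrm{pFDEP}=P(V>\alpha R\mid R>0)$.

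A procedure is *FDR-honest* if $\mathrm{FDR}\le\alpha$ under every model, and *FDEP-honest* if $\mathrm{FDEP}\le\gamma$ under every model. By CT's Proposition 3.1, the same cannot be required of the positive error rates.

**Definition 2.1.** Fix $\eta>0$. A model is *regular* if there is $u\in(0,1/4]$ with
$$\alpha_u=\alpha,\qquad G(u/2)\ge(1/2+\eta)\,G(u).$$
A regular model is *curved* if $u\ge\eta$, if $|f(t)-f(u)|\le|t-u|/\eta$ for $t\ge u/2$, and if for some $\Lambda\in[\eta,1/\eta]$,
$$\Psi(t):=\pi G(u)-\pi G(t)+\Lambda(\alpha_t-\alpha)\ge\eta(t-u)^2,\qquad0\le t\le1.\tag{2.1}$$

Regularity is a quantitative form of subcriticality and permits any sparsity. Condition (2.1) says that power, as a function of the FDR level, lies strictly below its tangent at $\alpha$. Without a condition of this kind, randomizing between thresholds can beat the threshold $u$ (Nie and Wu (2023)).

Let $k=nF(u)$. The losses for the FDR and the FDEP are, respectively,
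$$L_1(\delta,P)=n\pi G(u)-E(R-V),\qquad L_2(\delta,P)=E(k-R)_+ .$$
An FDEP-honest procedure certifies $(1-\alpha)R$ true discoveries, so $R$ is its natural yield. The positive part denies it credit for rejecting everything with probability $\gamma$.

Let $w(d)$ be the length of the interval $\{t:\pi g(t)<d\}$. The two moduli are
$$\rho_p=\sup\{d\in(0,\pi]:\ n\,w(d)\,d^{\,p}\le1\},\qquad p=1,2.\tag{2.2}$$
Since $w\le1$, we have $\rho_p\ge\min(\pi,n^{-1/p})$.

**Notation.** Let $R_t$ count the p-values in $[0,t]$, and $V_t$ those among them from true nulls. Let $M_h$ count the p-values in $(1-h,1]$. The bias of $M_h/(nh)$ for $\theta$ is $b(h)=\pi[1-G(1-h)]/h$, which is nondecreasing and at most $\pi$. Put $\mathcal D=\{2^{-l}:l\in\mathbb N,\ 2\le2^l\le2n\}$ and $z=\Phi^{-1}(1-\gamma)$. The ordered p-values are $\xi_{n:j}$. Positive constants $c,C$ depend only on $\alpha,\gamma,\eta$ and may change from line to line.

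## 3. Intrinsic Costs of an Unknown Fraction

We begin with the estimate $\pi=0$. Procedure (5.1) of CT rejects the $R$ smallest p-values, where
$$R=\max\Big\{j:\ \mathrm{qbin}\Big(\Gamma_*(\xi_{n:j});\,j,\,\frac{n\xi_{n:(j\vee j_n)}}{j\vee j_n}\Big)\le\alpha j\Big\}.\tag{3.1}$$
Here qbin is the binomial quantile function and $j_n\asymp\log n$. For $\gamma\le1/2$, their function $\Gamma_*$ takes values in $[1/2,\Phi(z/\sqrt{1-\alpha})]$. With $u_n>0$ solving $u_n=\alpha F_n(u_n)$, their condition (5.4) includes the requirement
$$\frac{nu_n\pi_n^2}{(\log n)^4}\Big[\frac{G_n(u_n/2)}{G_n(u_n)}-\frac12\Big]^2\to\infty.\tag{3.2}$$

**Proposition 3.1.** *Let $\gamma\le1/2$. Under* (3.2), $\mathrm{pFDEP}\to0$ *both for procedure* (3.1) *and for the Benjamini–Hochberg procedure at level $\alpha$.*

Hence the limits $\gamma$ and $1/2$ in parts (a) and (c) of CT's Theorem 5.1 do not hold as printed. Their procedure does control the pFDEP under that condition, but conservatively. The next result shows how much of the loss no procedure can avoid, even one designed with the true model in mind.

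**Theorem 3.1. (Intrinsic costs)**

(a) *If $P$ is regular and $\delta$ is FDEP-honest, then $L_2(\delta,P)\ge ck\rho_2-C\sqrt k$.*

(b) *If $P$ is curved and $\delta$ is FDR-honest, then $L_1(\delta,P)\ge cn\rho_1-C$.*

**Example 3.1.** The moduli follow directly from (2.2).

(1) If $g$ is bounded away from 0, then $\rho_1\asymp\rho_2\asymp\pi$. This reflects the familiar lack of identifiability.

(2) If $g(1-x)\asymp x^s$ on $(0,1/2]$ for a fixed $s>0$, then $w(d)\asymp(d/\pi)^{1/s}$ and
$$\rho_p\asymp\min\big\{\pi,\ (\pi n^{-s})^{1/(ps+1)}\big\}.$$
For a fixed model, the bounds in (a) and (b) have orders $n^{(s+1)/(2s+1)}$ and $n^{1/(s+1)}$. The model with $\pi=1/2$ and $F(t)=\sqrt t$ has $s=1$. It is curved for $\alpha\le1/4$ and small $\eta$, with $\Psi(t)=2(\alpha_t-\alpha)^2$.

(3) For one-sided normal tests with fixed $\pi$ and fixed shift $\mu$, both moduli equal $\exp\{-(\mu+o(1))\sqrt{2\log n}\}$. When this model is regular, FDEP control therefore costs $n^{1-o(1)}$ discoveries, although $\pi=1-f(1)$ is determined by $F$.

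## 4. Procedure: Exceedance Control

### 4.1. Description

We combine the binomial step-down rule of Guo and Romano (2007), a minimum list length in the spirit of CT, and an upper confidence bound for $\theta$. Choose a set of windows $\mathcal H\subset\mathcal D$, an integer $j_0\ge1$ and $\varepsilon\in(0,\gamma/2]$. Put $x=\log\{(|\mathcal H|+1)/\varepsilon\}$ and
$$\hat\theta=\min_{h\in\mathcal H}\Big\{\frac{M_h}{nh}+3\sqrt{\frac x{nh}}\Big\},\qquad t_j=\max\Big\{t\le\tfrac12:\ P\big(\mathrm{Bin}(\lceil n\hat\theta/2\rceil,2t)>\alpha j\big)\le\gamma-\varepsilon\Big\},$$
where $\hat\theta$ is held fixed in the binomial probability.

**FDEP control with unknown $\pi$:** *Reject the p-values in $[0,t_R]$, where*
$$R=\max\{j\ge j_0:\ R_{t_i}\ge i\ \text{ for all }j_0\le i\le j\}.\tag{4.1}$$
*Reject nothing if there is no such $j$.*

### 4.2. Results

**Theorem 4.1. (FDEP upper bound)**

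(a) *Procedure* (4.1) *is FDEP-honest.*

(b) *If $P$ is regular and $j_0\le k/2$, then*
$$L_2\le C\Big[\sqrt k+ke^{-cj_0}+k\min_{h\in\mathcal H}\big\{b(h)+\sqrt{x/(nh)}\big\}\Big].$$

(c) *For each regular $P$, some choice of $(\mathcal H,j_0,\varepsilon)$ gives $L_2\le C(k\rho_2+\sqrt k)$.*

An FDEP close to $\gamma$ can be produced by tossing a coin, so exact control should be defined by the calibration itself. Consider a sequence of regular models with $k\to\infty$, and let $\sigma^2=n\theta u(1-\theta u)$. Call a sequence of procedures *exact* if they reject the p-values in $[0,\tau]$, where
$$\tau/u\xrightarrow{P}1,\qquad\alpha R=n\theta\tau+z\sigma+o_P(\sigma).\tag{4.2}$$
This is the calibration around which CT, in their Section 4.2, build their procedure for known $\pi$.

**Theorem 4.2. (Boundary of exact control)** *Along any sequence of regular models with $k\to\infty$, the following hold.*

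(a) *Exact procedures have $\mathrm{pFDEP}\to\gamma$.*

(b) *Exact FDEP-honest procedures exist if and only if $\rho_2\sqrt k\to0$. The condition remains necessary if honesty is weakened to $\limsup_n\sup_P\mathrm{FDEP}\le\gamma$.*

Suppose the power $G(u)$ is bounded away from 0, so that $k\asymp n\pi$. In Example 3.1(1), exact control is then possible precisely when $\pi=o(n^{-1/3})$. In Example 3.1(2), estimating $\pi$ moves the boundary to $\pi=o(n^{-1/(2s+3)})$, and no method moves it further.

## 5. Procedure: FDR Control

### 5.1. Description

We use the estimator of Storey, Taylor and Siegmund (2004), with a window selected on half of the data. Let $M_h^{[1]}$ and $M_h^{[2]}$ be the window counts among the first $n_1=\lfloor n/2\rfloor$ and the last $n_2=n-n_1$ p-values. For $\mathcal H\subset\mathcal D$, put
$$\hat h=\arg\min_{h\in\mathcal H}\Big\{\frac{M_h^{[1]}}{n_1h}+\frac{n^{-2/3}}h\Big\},\qquad\hat\theta=\frac{1+M^{[2]}_{\hat h}}{n_2\hat h},\qquad t_j=\min\Big\{\frac12,\frac{\alpha j}{n\hat\theta}\Big\}.$$

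**FDR control with unknown $\pi$:** *Reject the p-values in $[0,t_R]$, where*
$$R=\max\{j\ge0:\ R_{t_j}\ge j\}.\tag{5.1}$$

### 5.2. Results

**Theorem 5.1. (FDR upper bound)**

(a) *Procedure* (5.1) *is FDR-honest.*

(b) *If $P$ is curved, then $L_1\le Cn\,E[b(\hat h)+1/(n\hat h)]$.*

(c) *For each curved $P$, some single window gives $L_1\le C(n\rho_1+1)$.*

The FDEP pays for the standard deviation of $\hat\theta$, whereas the FDR pays only for its variance. For a fixed curved model as in Example 3.1(2), the window in (c) has length of order $n^{-1/(s+1)}$. This is much shorter than the length $n^{-1/(2s+1)}$ that balances squared bias and variance.

## 6. Tuned vs Data-Driven Procedures

The procedures in Theorems 4.1(c) and 5.1(c) are valid under every model, but each is tuned to be powerful at one. To measure how well a single procedure can serve all models, define
$$A_{\rm FDEP}(n)=\inf_\delta\sup_P\frac{L_2(\delta,P)}{k\rho_2+\sqrt k},\qquad A_{\rm FDR}(n)=\inf_\delta\sup_P\frac{L_1(\delta,P)}{n\rho_1+1}.$$
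The suprema are over curved models, and the infima are over procedures that are honest in the corresponding sense.

**Theorem 6.1. (Price of adaptation)** *Let $\alpha<1/2$, and let $\eta$ be sufficiently small, depending on $\alpha$. As $n\to\infty$,*
$$A_{\rm FDEP}(n)\asymp\sqrt{\log\log n},\qquad A_{\rm FDR}(n)\asymp n^{1/3}.$$
*The first order is attained by* (4.1) *with $\mathcal H=\mathcal D$, $j_0=\lceil(\log n)^2\rceil$ and $\varepsilon=\gamma/2$. The second is attained by* (5.1) *with $\mathcal H=\{h\in\mathcal D:h\le n^{-1/3}\}$.*

Two models suffice for the FDR lower bound. Tuned procedures lose $O(1)$ true discoveries at the first and $O(n^{1/3})$ at the second. Yet every FDR-honest procedure loses at least $cn^{1/3}$ at the first or at least $cn^{2/3}$ at the second. This covers every rule for choosing the window in Storey's estimator that retains finite-sample FDR control.

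## 7. Remarks

Three limitations should be noted. First, the losses are determined in order only, and we have not sought sharp constants.

Second, the FDR results require dense, curved models. When (2.1) fails, the benchmark itself may be a randomized rule, and the cost of an unknown $\pi$ is left open.

Third, honesty refers to all nonincreasing densities $g$. Restricting to continuous, strictly decreasing densities, as CT do, changes nothing, because these are dense in $L^1$ and the error rates are continuous in total variation. A parametric assumption on $G$ could reduce the costs. The lower bounds apply to procedures that are also valid under dependence, but the upper bounds use independence.

## Appendix: Proofs

### A1. Preliminaries

**Lemma A.1.** *Let $P$ be regular and $m(t)=F(t)-\theta t/\alpha$. Then $\theta\ge\alpha$, $\alpha k\le nu\le k$, $\pi\ge(1-\alpha)k/n$, $\beta_u\ge\alpha+c$, and*
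$$m(t)\ge c\min(t,u-t)\ \text{ on }[0,u],\qquad m(t)\le-c(t-u)\ \text{ on }[u,1].\tag{A.1}$$

*Proof.* The first three claims follow from $\theta u=\alpha F(u)$, $F(u)\ge u$ and $\pi G(u)=(1-\alpha)F(u)$. The function $m$ is concave and vanishes at 0 and $u$. Also $m(u/2)=\pi[G(u/2)-G(u)/2]\ge\eta(1-\alpha)u$. This gives (A.1) and $f(u-)\le\theta/\alpha-c$, hence the bound on $\beta_u$. ∎

**Lemma A.2.** *For $\pi>0$ and $p=1,2$, some $h\in\mathcal D$ has $b(h)\le2\rho_p$ and $(nh)^{-1/p}\le C(\rho_p+n^{-1/p})$.*

*Proof.* If $2\rho_p>\pi$, take $h=1/2$. Otherwise $d=2\rho_p$ violates the inequality in (2.2), so $w(d)>1/(nd^p)\ge1/n$. The largest $h\in\mathcal D$ with $h\le w(d)$ satisfies $h\ge w(d)/2$ and $b(h)\le d$. ∎

All lower bounds use the following construction. For regular $P$ and $0<d\le1$, the *filled model* $P'$ has
$$f'=\frac{\max(f,\theta+d)}Z,\qquad\theta'=\frac{\theta+d}Z,\qquad Z=\int\max(f,\theta+d)\in[1,1+d\,w(d)].$$
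Primes always refer to this model. It is a model because $f'-\theta'$ is nonnegative and nonincreasing. Its local FDR is
$$\beta'_t=\min\{1,(1+d/\theta)\beta_t\}.\tag{A.2}$$

**Lemma A.3.** *Both chi-square divergences between the laws of $(\xi_1,\dots,\xi_n)$ under $P$ and $P'$ are at most $\chi^2:=\exp\{nw(d)d^2/\alpha\}-1$.*

*Proof.* With $e=(\theta+d-f)_+/f$, we have $\int(f'-f)^2/f=\mathrm{Var}_f(e)/Z^2\le w(d)d^2/(\theta Z^2)$. Since $f'\ge f/Z$, the reverse divergence is at most $Z$ times as large. Now take $n$-fold products. ∎

### A2. Proof of Proposition 3.1

Let $D_n\in[0,1/2]$ be the bracket in (3.2). Both $nu_n\pi_n^2$ and $nu_nD_n^2$ grow faster than $(\log n)^4$. We have
$$\alpha F_n(u_n/2)-u_n/2=\alpha\pi_nG_n(u_n)D_n\ge(1-\alpha)u_nD_n .$$
By Chebyshev's inequality, $j=R_{u_n/2}$ therefore satisfies $(\alpha j-nu_n/2)/\sqrt{nu_n}\to\infty$ in probability.

The remaining statements hold with probability tending to 1. We have $j\ge j_n$ and $\xi_{n:j}\le u_n/2$, and $\Gamma_*$ is bounded away from 1. So $j$ meets the defining inequality of either procedure, and $R\ge j>0$. Since $\Gamma_*\ge1/2$ and a binomial median is within 1 of the mean, $n\xi_{n:R}\le\alpha R+1$. Either procedure thus rejects exactly the p-values up to $\tau=\max(\xi_{n:R},u_n/2)$, and $n\tau\le\alpha R+1$.

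Doob's inequality for the reverse martingale $V_t/(nt)$ gives
$$\sup_{t\ge u_n/2}\Big|\frac{V_t}{nt}-(1-\pi_n)\Big|=O_P\big((nu_n)^{-1/2}\big)=o_P(\pi_n).$$
As $nu_n\pi_n\to\infty$, it follows that $V\le n\tau(1-\pi_n/2)\le n\tau-1\le\alpha R$. ∎

### A3. Proof of Theorem 3.1(a)

Let $K^2=1/\{2(1-\gamma)\}$, and consider the following event, which depends only on the p-values:
$$B=\Big\{\sum_i\delta_i\beta'_{\xi_i}\le\alpha R+K\sqrt R\Big\}.$$
Under $P'$, given the p-values, $V$ has mean $\sum\delta_i\beta'_{\xi_i}$ and variance at most $R/4$. Off $B$, the conditional probability of $V\le\alpha R$ is therefore at most $1/(4K^2)$. Honesty gives
$$P'(B)\ge(1-\gamma)/2.\tag{A.3}$$

We claim that, with constants that also depend on $p_0>0$,
$$w(d)<3/4\ \text{ and }\ P(B)\ge p_0\quad\Longrightarrow\quad L_2(\delta,P)\ge ckd-C\sqrt k.\tag{A.4}$$
This is trivial for bounded $k$, so let $k$ be large. Put $Y=\sum_{\xi_i\le u}(\beta'_{\xi_i}-\beta'_u)$. Since $\beta'$ is nondecreasing, $\sum\delta_i\beta'_{\xi_i}\ge\beta'_uR+Y$.

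Because $w(d)<3/4$, we have $f\ge\theta+d$ on $(0,u]$. Under $P$ it follows that $EY=(\alpha-\beta'_u)k+nud$ and $\mathrm{Var}\,Y\le k$. So with probability at least $p_0/2$, both $B$ and $Y\ge EY-\sqrt{2k/p_0}$ hold, and then
$$(\beta'_u-\alpha)(R-k)-K\sqrt R\le-\alpha kd+\sqrt{2k/p_0}.$$
Now $c\le\beta'_u-\alpha\le1$ and $\sqrt R\le\sqrt k+(R-k)_+/\sqrt k$. For large $k$, the left side is thus at least $-(k-R)_+-K\sqrt k$. This proves (A.4).

Take $d=\rho_2/2$, so that $nw(d)d^2\le1$. If $w(d)\ge3/4$, then $kd\le2\sqrt k$ and there is nothing to prove. Otherwise, (A.3), Lemma A.3 and the Cauchy–Schwarz inequality give $P(B)\ge P'(B)^2/(1+\chi^2)\ge c$, and (A.4) applies. ∎

### A4. Proof of Theorem 3.1(b)

Let $W=\sup_t|R_t/n-F(t)|$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $EW^2\le C/n$. In a curved model,
$$|F(t)-F(u)|+|\alpha_t-\alpha|+|\beta_t-\beta_u|\le C|t-u|,\qquad\Psi(t)\le C(t-u)^2.\tag{A.5}$$
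For $t<u/2$ these hold by boundedness. For $t\ge u/2$, use the Lipschitz condition and $F(t)=F(u)+f(u)(t-u)+O((t-u)^2)$. The linear term of $\Psi$ vanishes because $\Psi\ge0=\Psi(u)$.

*Step 1: a small loss forces the conditional mean of the FDP to concentrate.* Put $\bar V=\sum\delta_i\beta_{\xi_i}$ and $Q=\bar V/(R\vee1)$, so that $EQ=\mathrm{FDR}$. We show that for a constant $C_0$ and every procedure,
$$\ell:=\frac{L_1+C_0}n\ \ge\ \Lambda(\alpha-\mathrm{FDR})+c\,E(Q-\alpha)^2.\tag{A.6}$$

Define
$$U(y)=\frac1n\sum_i(y-\beta_{\xi_i})_+-E(y-\beta_{\xi_1})_+,\qquad0\le y\le1.$$
Then $EU(y)=0$ and $U(0)=0$. Also $U$ is $W$-Lipschitz, because the sets $\{t:\beta_t\le y\}$ are intervals starting at 0. Let
$$J=\pi G(u)+\Lambda(Q-\alpha)-(R-\bar V)/n,\qquad\kappa=1+\Lambda/F(u).$$
Taking expectations shows that (A.6) follows from
$$J\ge c(Q-\alpha)^2-\kappa U(\beta_u)-CW^2.\tag{A.7}$$

Write $r=R/n$. If $r\le\eta^3/2$, then $J\ge\Psi(0)-r\ge\eta^3/2$. In this case (A.7) holds because $\kappa|U(\beta_u)|\le\kappa W\le\eta^3/4+CW^2$.

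If $r>\eta^3/2$, let $t=F^{-1}(r)$. We have $\bar V-\beta_tR\ge-\sum(\beta_t-\beta_{\xi_i})_+$ and $E(\beta_t-\beta_{\xi_1})_+=\beta_tr-\theta t$. Hence $\bar V/n=\theta t-U(\beta_t)+e$ for some $e\ge0$. By (2.1) and (A.5),
$$J=\Psi(t)+\{e-U(\beta_t)\}(1+\Lambda/r)\ge\eta(t-u)^2+e-\kappa U(\beta_u)-CW|t-u|.$$
Moreover $|Q-\alpha|\le\min\{1,C(|t-u|+e+W)\}$, so $(Q-\alpha)^2\le C\{(t-u)^2+e+W^2\}$. Together with $CW|t-u|\le\eta(t-u)^2/2+C'W^2$, this gives (A.7).

*Step 2: comparison with the filled model.* Let $\delta$ be FDR-honest. Both terms on the right of (A.6) are then nonnegative. Define $Q'$ as $Q$ with $\beta'$ in place of $\beta$. By (A.2),
$$d\,\beta_t(1-\beta_t)\le\beta'_t-\beta_t\le d/\alpha.$$
For $t>u/2$ we have $f(t)\le2/u$, so $\beta_t\ge c$. Using $R\le n$,
$$Q'-Q\ge\frac{cd}n\Big\{R-\bar V-\sum_{\xi_i\le u/2}(1-\beta_{\xi_i})\Big\}.$$
Since $\pi G(u)-\pi G(u/2)\ge\Psi(u/2)\ge\eta^3/4$, we obtain $E(Q'-Q)\ge cd(\eta^3/4-\ell)$.

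Honesty gives $E'Q'\le\alpha$, and (A.6) gives $\alpha-EQ\le C\ell$. By Lemma A.3 and the Cauchy–Schwarz inequality,
$$cd\le C\ell+|EQ'-E'Q'|\le C\ell+\chi\min\{\mathrm{sd}_P(Q'),\mathrm{sd}_{P'}(Q')\}.\tag{A.8}$$

Take $d=c_1\rho_1$ with $c_1<1$. Then $nw(d)d^2\le d$, so $\chi\le C\sqrt d$. By (A.6), $\mathrm{sd}_P(Q')\le C\sqrt\ell+d/\alpha$. Hence $cd\le C(\ell+\sqrt{d\ell}+d^{3/2})$. For small $c_1$ the last term is absorbed on the left, and $\ell\ge cd$. ∎

### A5. Proof of Theorem 4.1

(a) Each $M_h$ is stochastically at least $\mathrm{Bin}(n,\theta h)$. By the Chernoff and Hoeffding bounds, the following hold with probability at least $1-(|\mathcal H|+1)e^{-x}=1-\varepsilon$:
$$\theta\le\frac{M_h}{nh}+\sqrt{\frac{2x}{nh}}\quad(h\in\mathcal H),\qquad\frac{2V_{1/2}}n\le\theta+\sqrt{\frac{2x}n}.$$
On this event, $\hat\theta\ge\theta$ and $V_{1/2}\le n\hat\theta/2$.

Condition on all the $H_i$, the p-values of false nulls, and the p-values above $1/2$. This fixes $\hat\theta$, the $t_j$ and $V_{1/2}$, and leaves $V_t\sim\mathrm{Bin}(V_{1/2},2t)$ for $t\le1/2$. Following Lehmann and Romano (2005), let $j^*$ be the least $j\ge j_0$ with $j-(R_{t_j}-V_{t_j})>\alpha j$. It too is fixed by the conditioning.

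If $R>0$, then $R_{t_R}=R$. So $V>\alpha R$ implies $j^*\le R$, hence $R_{t_{j^*}}\ge j^*$, and hence $V_{t_{j^*}}>\alpha j^*$. When $V_{1/2}\le n\hat\theta/2$, this has conditional probability at most $\gamma-\varepsilon$.

(b) Let $\Delta=(\hat\theta-\theta)_++2/n$ and $s_j=uj/k=\alpha j/(n\theta)$. By Chebyshev's inequality, a binomial variable with mean at most $\alpha j-\sqrt{2j/\gamma}$ exceeds $\alpha j$ with probability at most $\gamma/2$. Thus, for $j\le k$,
$$t_j\ge(1-y_j)_+s_j,\qquad y_j=C(j^{-1/2}+\Delta).$$
By (A.1), $nF(s_j)\ge j+c\min(j,k-j)$. By concavity, $F((1-y)s)\ge(1-y)F(s)$ for $y\in[0,1]$.

First consider $j_0\le j\le k/2$. For a small constant $c_1$, the count $R_{(1-c_1)s_j}$ has mean at least $(1+c)j$, so it is below $j$ with probability at most $e^{-c'j}$. Also $y_j\le c_1$ if $\Delta\le c_2$ and $j_0$ exceeds a constant. Hence all these $j$ satisfy $R_{t_j}\ge j$, outside an event of probability at most
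$$Ce^{-cj_0}+P(\Delta>c_2).\tag{A.9}$$

Next let $W_u=\sup_{t\le u}|R_t-nF(t)|$. Applying the DKW inequality given $R_u$ yields $EW_u\le C\sqrt k$. For $k/2<j\le k$,
$$R_{t_j}\ge j+c(k-j)-C(\sqrt k+k\Delta)-W_u .$$
So, outside the event in (A.9),
$$(k-R)_+\le C(\sqrt k+k\Delta+W_u).\tag{A.10}$$
Finally, $E\Delta\le b(h)+4\sqrt{x/(nh)}+2/n$ for each $h\in\mathcal H$, and $P(\Delta>c_2)\le E\Delta/c_2$. This proves (b).

(c) For $k\le9$ the bound is trivial. Otherwise take $j_0=\lceil\sqrt k\rceil$, $\varepsilon=\gamma/2$ and the single window of Lemma A.2, and note that $k/\sqrt n\le\sqrt k$. ∎

### A6. Proof of Theorem 4.2

(a) The conditional DKW bound used for $W_u$ also gives
$$E\sup_{|t-u|\le yu}|V_t-V_u-n\theta(t-u)|\le C\sqrt{yk},\qquad0<y<1.$$
With the central limit theorem for $V_u$, and $\sigma^2\asymp k$, this shows that
$$\tau/u\xrightarrow P1\quad\Longrightarrow\quad(V_\tau-n\theta\tau)/\sigma\xrightarrow dN(0,1).\tag{A.11}$$
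Under (4.2), therefore, $P(V>\alpha R)\to\gamma$ and $P(R>0)\to1$.

(b) *Necessity.* Suppose $\rho_2\sqrt k>a>0$ along a subsequence, and fill at depth $d=a/\sqrt k$. Then $nw(d)d^2\le1$. By Lemma A.3, the laws of the p-values under $P'$ are contiguous to those under $P$. Hence (4.2), with the original $\theta$ and $u$, also holds under $P'$.

We have $\theta'-\theta\ge d\{1-\theta w(d)\}/2$, and
$$1-\theta w(d)\ge\max\{\pi,1-w(d)\}\ge\max\Big\{\frac{(1-\alpha)k}n,\ 1-\frac k{na^2}\Big\}.$$
The last quantity is bounded away from 0. So $n(\theta'-\theta)u/\sigma\ge a'$ for some $a'>0$.

Since $\theta'/\theta\to1$, (A.11) holds under $P'$ with $\theta'$ in place of $\theta$. The FDEP under $P'$ therefore has lower limit at least $1-\Phi(z-a')>\gamma$.

*Sufficiency.* Suppose $\rho_2\sqrt k\to0$. Then $k/n\to0$, because $\rho_2\ge\min(\pi,n^{-1/2})$ and $\pi\ge(1-\alpha)k/n$. Use (4.1) with the window of Lemma A.2 and $j_0=\lceil\sqrt k\rceil$. Let $\varepsilon\to0$ so slowly that $\sqrt{xk}\,(\rho_2+n^{-1/2})\to0$.

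By Section A5, $\hat\theta=\theta+o_P(k^{-1/2})$. By (A.9) and (A.10), $R\ge k-O_P(\sqrt k)$. The normal approximation to the binomial gives, uniformly for $k/2\le j\le2k$,
$$n\theta t_j=\alpha j-z\sqrt{\alpha j}+o_P(\sqrt k).\tag{A.12}$$
Fix $y\in(0,1)$ and let $j=\lceil(1+y)k\rceil$. Then (A.12) and (A.1) give $R_{t_j}\le j-cyk+o_P(k)$, so $P(R<j)\to1$. Thus $R/k\to1$ in probability. Since $\sigma^2\sim\alpha k$, (A.12) at $j=R$ yields (4.2). ∎

### A7. Proof of Theorem 5.1

We use the standard leave-one-out identities for step-up rules (cf. Roquain and Villers (2011)). Let $\tau=t_R$, and let a superscript $(i)$ mark quantities computed after setting $\xi_i=0$. These are independent of $(\xi_i,H_i)$.

If $\xi_i\le1/2$, then $\hat\theta^{(i)}=\hat\theta$ and $\tau^{(i)}\ge\tau$. The $i$th null is rejected if and only if $\xi_i\le\tau^{(i)}$, and then $(R,\tau)=(R^{(i)},\tau^{(i)})$. Writing $\alpha_\tau=\sum_i\delta_i\alpha_\tau/(R\vee1)$, we get
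$$\mathrm{FDR}=\sum_iE\frac{\theta\tau^{(i)}}{R^{(i)}}=E\alpha_\tau,\qquad E(R-V)=\sum_i\pi EG(\tau^{(i)}).\tag{A.13}$$

(a) We have $\tau^{(i)}/R^{(i)}\le\alpha/(n\hat\theta^{(i)})$, with equality if $\tau^{(i)}<1/2$. Given $\hat h^{(i)}=h$, the count in $\hat\theta^{(i)}$ is stochastically at least $\mathrm{Bin}(n_2-1,\theta h)$. Since $E[1/\{1+\mathrm{Bin}(n_2-1,q)\}]\le1/(n_2q)$, we have $E[\theta/\hat\theta^{(i)}]\le1$. Hence $\mathrm{FDR}\le\alpha$.

(b) Let $\Delta=W+|\hat\theta-\theta|+1/n$, and suppose first that $\Delta\le c_0$ for a small constant $c_0$.

From $R_\tau\ge n\hat\theta\tau/\alpha$ we get $m(\tau)\ge-C\Delta$. By (A.1), $\tau\le u+C\Delta<1/2$. The same bound holds for $\tau^{(i)}$ if $\xi_i\le1/2$.

Conversely, let $t=u-C'\Delta$ with $C'$ large. By (A.1), $R_t\ge n\hat\theta t/\alpha$. Then $j=R_t$ has $t_j\ge t$ and $R_{t_j}\ge j$, so $\tau\ge t$. Thus $|\tau-u|\le C\Delta$, and this also holds trivially if $\Delta>c_0$.

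Put $X=R_{1/2}/\{nF(1/2)\}$, so that $EX=1$ and $|X-1|\le2\Delta$. By independence, the factor $\mathbf 1\{\xi_i\le1/2\}/F(1/2)$ can be inserted in the $i$th term of each sum in (A.13). Using $\theta/\hat\theta\ge1-(\hat\theta-\theta)/\theta$, we obtain
$$\mathrm{FDR}\ge\alpha E\Big[\frac{\theta X}{\hat\theta};\ \Delta\le c_0\Big]\ge\alpha E\Big[X-\frac{\hat\theta-\theta}\theta-C\Delta^2\Big].$$
The last integrand is negative on $\{\Delta>c_0\}$ when $C$ is large. In the same way,
$$E(R-V)\ge n\pi E[G(\tau)X]\ge n\pi EG(\tau)-CnE\Delta^2 .$$
Now $\pi G(\tau)=\pi G(u)+\Lambda(\alpha_\tau-\alpha)-\Psi(\tau)$, and $\Psi(\tau)\le C\Delta^2$ by (A.5). Hence
$$L_1\le Cn\{|E\hat\theta-\theta|+E\Delta^2\}.$$
Given $\hat h$, the error $\hat\theta-\theta$ has mean $b(\hat h)+1/(n_2\hat h)\le5$ and variance at most $1/(n_2\hat h)$. This proves (b).

(c) Apply (b) with the window of Lemma A.2. ∎

### A8. Proof of Theorem 6.1

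Throughout, $n$ is large. Curved models have $k\ge\eta n$ and $\rho_1\ge1/n$.

*Upper bound for the FDEP.* Here $x\asymp\log\log n$, so the claim follows from Theorem 4.1(b) and Lemma A.2.

*Upper bound for the FDR.* Write $q(h)=n^{-2/3}/h$, which is at least $n^{-1/3}$ on $\mathcal H$. Let $e_h=M^{[1]}_h/(n_1h)-\theta-b(h)$. For any $h\in\mathcal H$, the definition of $\hat h$ gives
$$b(\hat h)+\tfrac12q(\hat h)\le b(h)+q(h)+e_h+\sum_{h'\in\mathcal H}\big(-e_{h'}-\tfrac12q(h')\big)_+ .$$
Since $P(e_{h'}<-y)\le\exp(-n_1h'y^2/2)$, each summand has mean at most $Cn^{-1/3}\exp(-cn^{-1/3}/h')$. The dyadic sum of these means is at most $Cn^{-1/3}$. Therefore
$$E[b(\hat h)+q(\hat h)]\le C\min_{h\in\mathcal H}\{b(h)+q(h)\}.\tag{A.14}$$

Let $h_1$ be the window of Lemma A.2 for $p=1$. If $h_1\in\mathcal H$, the right side of (A.14) is at most $Cn^{1/3}\rho_1$. Otherwise $b\le2\rho_1$ on all of $\mathcal H$, and (A.14) at the largest window gives
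$$E\frac1{n\hat h}=n^{-1/3}Eq(\hat h)\le Cn^{-1/3}(\rho_1+n^{-1/3})\le Cn^{1/3}\rho_1 .$$
In both cases, Theorem 5.1(b) gives $L_1\le Cn^{1/3}\cdot n\rho_1$.

*A family of curved models.* Let $P_0$ have $\theta=4/5$ and $f_0(t)=\frac45\max\{1,1/(2\sqrt t)\}$. For $h\le1/2$ and small $d\ge0$, let $P_{h,d}$ have
$$f=\frac{f_0-d\,\mathbf 1_{(1-h,1]}}{1-dh},\qquad\theta=\frac{4/5-d}{1-dh}.$$
Put $a=1-5d/4$ and $A=4/\{5(1-dh)\}$. On $[0,1/4]$ we have $F(t)=A\sqrt t$, $\alpha_t=a\sqrt t$ and $\pi G(t)=(A/a)(\alpha_t-\alpha_t^2)$. Thus $u=(\alpha/a)^2<1/4$ and $G(u/2)/G(u)\ge1/\sqrt2$.

With $\Lambda=(A/a)(1-2\alpha)$, we get $\Psi(t)=Aa(\sqrt t-\sqrt u)^2$ on $[0,1/4]$, and $\Psi(t)\ge\Psi(1/4)-2d$ beyond. The only jump of $f$ is at distance at least $1/4$ from $u$. So all these models are curved when $d$ and $\eta$ are small, depending on $\alpha$.

For $d>0$, filling $P_{h,d}$ at depth $\tilde d=d/(1-dh)$ gives exactly $P_0$, and $w(\tilde d)=h$. Also $\rho_p(P_{h,d})\le(nh)^{-1/p}$, while $\rho_1(P_0)\le4/(3n)$.

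*Lower bound for the FDR.* Take $h=d=n^{-1/3}$, so that $\chi\le C$. Apply (A.8) with $P=P_{h,d}$ and $P'=P_0$, and bound $\mathrm{sd}_{P'}(Q')$ by (A.6) applied to $P_0$. This gives
$$cn^{-1/3}\le\ell(P_{h,d})+\sqrt{\ell(P_0)}.$$
So $L_1(\delta,P_{h,d})\ge cn^{2/3}$ or $L_1(\delta,P_0)\ge cn^{1/3}$. The corresponding values of $n\rho_1+1$ are at most $n^{1/3}+1$ and 3.

*Lower bound for the FDEP.* For $1\le l\le N=\lfloor\log n/(4\log\log n)\rfloor$, let
$$h_l=n^{-1/4}(\log n)^{-l},\qquad d_l=\frac12\sqrt{\frac{\log\log n}{nh_l}},\qquad P_l=P_{h_l,d_l}.$$
As $h_l\ge n^{-1/2}$, the $d_l$ tend to 0 uniformly. Let $Z_l$ be the likelihood ratio of the p-values under $P_l$ relative to $P_0$. For one observation, the covariance under $P_0$ of the $l$th and $l'$th ratios is at most $2d_ld_{l'}\min(h_l,h_{l'})$. Hence
$$E_0Z_lZ_{l'}\le\exp\Big\{\tfrac12(\log n)^{-|l-l'|/2}\log\log n\Big\},$$
and $\mathrm{Var}_0(N^{-1}\sum_lZ_l)\le\sqrt{\log n}/N+o(1)\to0$.

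The average of the $P_l$ is therefore within $o(1)$ of $P_0$ in total variation, as laws of the p-values. All the $P_l$ have the same filled model $P_0$, and hence the same event $B$. By (A.3), some $l$ has $P_l(B)\ge(1-\gamma)/3$. For this $l$, (A.4) gives
$$L_2(\delta,P_l)\ge c\sqrt{n\log\log n/h_l},$$
whereas $k\rho_2+\sqrt k\le2\sqrt{n/h_l}$. ∎

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57**, 289-300.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41**, 722-750.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* **22**, 581-586.

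Chi, Z. and Tan, Z. (2008). Positive false discovery proportions: intrinsic bounds and adaptive control. *Statist. Sinica* **18**, 837-860.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390-1420.

Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* **32**, 1035-1061.

Guo, W. and Romano, J. P. (2007). A generalized Sidak-Holm procedure and control of generalized error rates under independence. *Stat. Appl. Genet. Mol. Biol.* **6**, Article 3.

Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. *Ann. Statist.* **33**, 1138-1154.

Meah, I., Blanchard, G. and Roquain, E. (2024). False discovery proportion envelopes with m-consistency. *J. Mach. Learn. Res.* **25**. arXiv:2306.07819.

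Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34**, 373-393.

Neuvial, P. (2013). Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. *J. Mach. Learn. Res.* **14**, 1423-1459.

Nguyen, V. H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Statist.* **41**, 1167-1194.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Roquain, E. and Villers, F. (2011). Exact calculations for false discovery proportion with application to least favorable configurations. *Ann. Statist.* **39**, 584-612.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477-2498.

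Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. Roy. Statist. Soc. Ser. B* **66**, 187-205.
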